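# Ridge Splines Meet Noisy Parities: The Cost of the Radon-Kolmogorov-Smirnov Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Radon-Kolmogorov-Smirnov (RKS) statistic of Paik et al. (2023) is the largest difference between two sample means that a single neuron $(w^\top x-b)_+^k$ can produce. We ask how fast it can be computed to accuracy $\epsilon$, for data in the unit ball of any dimension, and whether a larger degree $k$ helps. The running times take the form $\exp(\epsilon^{-a})$. We bound the exponent $a$ from above by unconditional algorithms, and from below assuming the conjectured hardness of noisy XOR. Testing at RKS separation $\epsilon$, with polynomially many samples, has exponent exactly $2/k$. Approximating the statistic within a constant factor stops getting cheaper at degree four: its exponent is exactly $1/2$ for every $k\ge4$. Additive approximation has exponent exactly $2/3$ for $k=3$. For every $k\geq 4$ its exponent lies between $4/7$ and $3/5$, so it is strictly harder than the other two tasks.

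## 1 Introduction

We study the computational side of nonparametric two-sample testing. Let $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_n\sim Q$ lie in the unit ball of $\mathbb R^d$, and put $N=m+n$. Paik et al. (2023) proposed testing $P=Q$ with the integral probability metric over functions of bounded Radon total variation. They proved that it equals

$$T=\max_{\|w\|=1,\ b\ge0}|\mathcal D(w,b)|,\qquad \mathcal D(w,b)=\frac1m\sum_{i=1}^m(w^\top x_i-b)_+^k-\frac1n\sum_{i=1}^n(w^\top y_i-b)_+^k. \tag{1}$$

We write $\rho(P,Q)$ for the population version. For bounded data and $m=n$, they show that the test has power once $\rho(P,Q)$ is of order about $n^{-1/2}$.

That guarantee concerns the global maximum in (1). Their implementation trains a wide network by a first-order method, and they leave open whether a practical method can reach the maximum. Since the objective gets smoother as $k$ grows, one might hope that the problem becomes steadily easier.

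This hope is correct for testing and false for computing the statistic. The table gives the best exponent $a$ in a running time $\exp(\epsilon^{-a})$, ignoring logarithmic factors in the exponent. All lower bounds assume Hypothesis 1 below.

| Task | $k=3$ | $k\ge4$ |
|---|---|---|
| Test $P=Q$ against $\rho(P,Q)\ge\epsilon$ | $2/3$ | $2/k$ |
| Find $T$ within a constant factor, plus $\epsilon$ | $2/3$ | $1/2$ |
| Find $T$ within $\epsilon$ | $2/3$ | between $4/7$ and $3/5$ |

At the statistical scale $\epsilon\asymp n^{-1/2}$, the last column reads $\exp(n^{1/k})$, $\exp(n^{1/4})$, and between $\exp(n^{2/7})$ and $\exp(n^{3/10})$.

To see where the difficulty lies, note that a net of size about $e^t$ locates the optimal $w$ to within $t^{-1/2}$ on every data point. The Taylor term of order $j$ around the net point then has size $t^{-j/2}$. A test only needs to check that the Taylor coefficients are small. Computing $T$ requires maximizing the Taylor polynomial, which standard methods can do only up to degree two. This leaves error $t^{-3/2}$, hence exponent $2/3$. Any further progress depends on the cubic term.

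**Summary of contributions.**

- We construct a net on which any given cubic form is small (Lemma 1). We also show that for $k\ge4$ the RKS statistic encodes the spectral norm of a third-order tensor (Proposition 1).
- We determine the exponent of testing for every $k\ge1$ (Theorem 1). The lower bound covers all tests, whether or not they use (1).
- We determine the exponent of constant-factor approximation for every $k\ge4$ (Theorem 2).
- For $k\ge4$, we show that additive approximation can beat the exponent $2/3$ but cannot reach $1/2$ (Theorem 3). We do not determine its exact exponent.

**Related work.** The difficulty of optimizing one neuron was noted by Bach (2017). Froese et al. (2026) and Munteanu et al. (2026) prove lower bounds in terms of $d$, for ReLU networks and for halfspace discrepancy respectively. Park and Kim (2026) study a relative of the RKS test and compute it by restarted gradient ascent.

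The closest result in terms of $\epsilon$ is that of Goel et al. (2021). They show that fitting one bounded ReLU has exponent $2$, under a densest subgraph hypothesis. Polynomial kernels improve on this for improper learning, but use exponentially many samples (Goel et al., 2017). We know of no earlier tight bounds for (1) with $k\ge3$.

Enumeration over nets is a standard way to approximate norms (Brandão and Harrow, 2015). For a cubic form $A$, the method of de la Vega et al. (2005) gives error $\|A\|_F/\sqrt t$ in time roughly exponential in $t$. Lemma 1 leaves a cubic remainder of order $\|A\|_F/t$. Hsieh et al. (2024) give dimension-dependent multiplicative guarantees.

Our proofs borrow three ideas. The potential argument in Lemma 1 follows the pattern of weak regularity (Frieze and Kannan, 1999), and was suggested by the way conditioning reduces correlations (Barak et al., 2011; Eldan, 2013). Controlling a third derivative by the second and fourth near a global extremum goes back to Fefferman and Phong (1978). Reductions from random XOR to learning problems and tensor norms appear in Daniely (2016) and Barak and Moitra (2016).

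## 2 The computational problem

Throughout, $\|\cdot\|$ is the Euclidean norm, and constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ unless noted. Offsets $b>1$ can be ignored in (1). By homogeneity,

$$|\mathcal D(w,b)|\le T\|w\|^k\qquad\text{for all }w\in\mathbb R^d,\ b\ge0. \tag{2}$$

We consider three tasks, each with allowed failure probability $1/4$.

- A *test* draws $m=n\le\mathrm{poly}(d/\epsilon)$ samples. It must accept if $P=Q$ and reject if $\rho(P,Q)\ge\epsilon$.
- A *relative approximation*, with constant factor $\kappa>1$, receives any two samples and returns $\hat T\in[T/\kappa-\epsilon,\ T+\epsilon]$.
- An *additive approximation* does the same with $\kappa=1$.

An algorithm *has exponent $a$* if its running time is at most $\exp(\epsilon^{-a}\log^{O(1)}(Nd/\epsilon))$. Our algorithms use real arithmetic and eigendecompositions. They solve semidefinite programs only to inverse polynomial accuracy.

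### 2.1 Noisy parities

An instance of noisy $s$-XOR on $p$ variables consists of $R$ independent equations $(I_j,\ell_j)$, where $I_j$ is a uniform $s$-subset of $[p]$ and $\ell_j=\pm1$. In the *null* case the labels are fair signs. In the *planted* case there is a hidden uniform $\zeta\in\{\pm1\}^p$, and $\ell_j=\prod_{i\in I_j}\zeta_i$ with probability $(1+\eta)/2$.

**Hypothesis 1.** *Fix $s\ge3$, $\alpha\in(1,s)$, $\theta\in(0,s/2-1)$ and $\delta>0$. Suppose $R\asymp p^\alpha$, $\eta\le1/2$ and $\eta^2R\asymp p^{1+\theta}$. Then no randomized algorithm running in time $\exp(p^{1-2\theta/(s-2)-\delta})$ distinguishes the two cases with both error probabilities at most $1/3$ for all large $p$.*

This says that the known tradeoff between equations and time (Raghavendra et al., 2017) has the right exponent. It is supported by sum-of-squares lower bounds at constant bias (Kothari et al., 2017), and by low-degree lower bounds that allow vanishing bias (Mao, 2026). Bresler and Harbuzova (2026) relate this family of problems to tensor PCA.

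### 2.2 A net for cubic forms

For a cubic form $A$, let $\|A\|_F$ be the Frobenius norm of its symmetric coefficient tensor. All of our algorithms use the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $A$ be a cubic form on $\mathbb R^d$ and let $t\ge1$. Suppose that from any $u\in\mathbb R^d$ we can compute, in polynomial time, a set $\mathcal A(u)$ of at most $J$ vectors of norm at most one. In time $(J+d)^{O(t)}$ we can compute a list with the following property. For every $\|v\|\le1$, the list contains some $u$ for which $e=v-u$ satisfies*

$$\|e\|\le2,\qquad \max_{a\in\mathcal A(u)}|a^\top e|\le t^{-1/2},\qquad |A(e)|\le 2\|A\|_F/t .$$

### 2.3 The RKS statistic encodes a tensor norm

Given equations with $|I_j|=3$, define

$$Y(u)=\frac1R\sum_{j=1}^R\ell_j\prod_{i\in I_j}u_i .$$

Add a coordinate with basis vector $\mathbf e_0$. For each $j$ and each $\chi\in\{\pm1\}^{I_j}$, form the unit vector $(\mathbf e_0+\sum_{i\in I_j}\chi_i\mathbf e_i)/2$. Put it in the first sample if $\prod_i\chi_i=\ell_j$, and in the second otherwise. Each sample has $4R$ points. Denote their discrepancy by $\mathcal D_1$.

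**Proposition 1.** *For $k\ge4$, these samples satisfy $T\asymp\max_{\|u\|\le1}|Y(u)|$.*

*Proof.* Let $w=(w_0,u)$ with $\|w\|\le1$, let $b\in[0,1]$, and put $\omega=w_0-2b$. Then

$$\mathcal D_1(w,b)=\frac{2^{-k}}{4R}\sum_j\ell_j\sum_\chi\Big(\prod_{i\in I_j}\chi_i\Big)\Big(\omega+\sum_{i\in I_j}\chi_iu_i\Big)_+^k .$$

After a smooth cutoff, $\tau_+^k=\int f(\lambda)e^{\mathrm i\lambda\tau}\,d\lambda$ on $[-5,5]$, with $|f(\lambda)|\lesssim(1+|\lambda|)^{-k-1}$. Summing over $\chi$ turns the exponentials into sines, taken coordinatewise:

$$|\mathcal D_1(w,b)|\lesssim\int|f(\lambda)|\,|\lambda|^3\,\Big|Y\Big(\frac{\sin\lambda u}{\lambda}\Big)\Big|\,d\lambda\lesssim\sup\big\{|Y(u')|:\ |u'_i|\le|u_i|\text{ for all }i\big\}. \tag{3}$$

The integral converges because $k\ge4$. This proves the upper bound on $T$.

If $\omega\ge3\|u\|_\infty$, no truncation occurs. Then $\mathcal D_1$ is a polynomial in $u$ of degree at most $k$, and

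$$\mathcal D_1(w,b)=12\tbinom k3 2^{-k}\,\omega^{k-3}Y(u)+O(\|u\|_\infty^5). \tag{4}$$

Take $b=0$ and $w=(1/2,\tau u)$ with $\|u\|\le1$. By (2), the resulting polynomial in $\tau$ is bounded by $T$ on $[-1/6,1/6]$. Its cubic coefficient is therefore $O(T)$, which gives the lower bound. ∎

## 3 Running times

We begin with testing, where every increase in the degree helps.

**Theorem 1.** *Fix $k\ge1$. There is a test with exponent $2/k$ that uses $O(\epsilon^{-2})$ samples in every dimension. Under Hypothesis 1, no test has a smaller exponent.*

The proof is in Appendix B. This test rejects without producing a neuron that separates the samples. The next theorem, proved in Appendix D, shows that for $k\geq5$ it costs more to find a good one.

**Theorem 2.** *Fix $k\ge4$. For any $\gamma\in(0,1)$, a deterministic algorithm finds a unit vector $w$ and $b\ge0$ with $|\mathcal D(w,b)|\ge(1-\gamma)T-\epsilon$ in time*

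$$\exp\big((\gamma\epsilon)^{-1/2}\log^{O(1)}(Nd/\gamma\epsilon)\big).$$

*Under Hypothesis 1, no relative approximation has exponent below $1/2$, whatever its constant factor.*

The algorithm uses the fact that (1) maximizes over offsets. Averaging over offsets smooths the ridge spline without increasing the discrepancy. This forces the cubic Taylor term to have Frobenius norm about $\sqrt T$. The resulting error, about $\sqrt T/t$, is too large for additive approximation, and some loss there is unavoidable.

**Theorem 3.** *A deterministic algorithm finds a unit vector $w$ and $b\ge0$ with $|\mathcal D(w,b)|\ge T-\epsilon$, with exponent $2/3$ for $k=3$ and $3/5$ for $k\ge4$. Under Hypothesis 1:*

1. *for $k=3$, no additive or relative approximation has exponent below $2/3$;*
2. *for $k\ge4$, no additive approximation has exponent below $4/7$.*

The proof is in Appendix E. The algorithm treats two kinds of direction differently. Where the objective is strongly curved, the quadratic term confines the optimum. Where it is nearly flat, a large cubic term would let a skewed random perturbation exceed the global maximum. The lower bound adds points to the samples of Proposition 1 that penalize sparse directions. This allows a sparser XOR instance, which has a larger planted signal.

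## 4 Discussion

The lower bounds apply to gradient methods with any number of neurons and restarts. Under Hypothesis 1, no polynomial budget gives such a method the power of the exact RKS test uniformly in the dimension. The hard instances have $d$ polynomial in $1/\epsilon$, so this is consistent with the good behavior that Paik et al. observe in low dimensions. Our algorithms are meant to locate the exponents and are not practical.

For $k\ge4$, the gap between $4/7\approx0.571$ and $3/5$ remains open. It would also be useful to know whether an exponent above $1/2$ follows from a worst-case assumption.

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

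Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.

Brandão, F. and Harrow, A. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.

Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

de la Vega, W. F., Karpinski, M., Kannan, R. and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *PNAS* 75.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

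Froese, V., Grillo, M., Hertrich, C. and Stargalla, M. (2026). Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.

Goel, S., Kanade, V., Klivans, A. and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. *COLT*.

Goel, S., Klivans, A., Manurangsi, P. and Reichman, D. (2021). Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550.

Hsieh, J.-T., Kothari, P., Pesenti, L. and Trevisan, L. (2024). New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393.

Kothari, P., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Mao, S. (2026). Near optimal algorithms for noisy $k$-XOR under low-degree heuristic. arXiv:2604.10457.

Munteanu, A., Omlor, S. and Phillips, J. (2026). Hardness of high-dimensional linear classification. arXiv:2603.19061.

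Paik, S., Celentano, M., Green, A. and Tibshirani, R. J. (2023). Integral probability metrics meet neural networks: the Radon-Kolmogorov-Smirnov test. arXiv:2309.02422.

Park, Y. and Kim, Y. (2026). A nonparametric two-sample test using a parametric integral probability metric. arXiv:2606.16941.

Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.

## A Proof of Lemma 1

Let $A_1,\dots,A_d$ be the slices of the coefficient tensor, so that $A(e)=\sum_je_j\langle A_j,ee^\top\rangle$. A *state* is a pair $(u,Z)$ with $Z$ symmetric and $\|Z\|_{\rm op}\le1/2$. Put $a_Z=(\langle A_j,Z\rangle)_{j\le d}$. The *probes* of a state are the members of $\mathcal A(u)$, an orthonormal eigenbasis of $Z$, the unit vector along $a_Z$, and their negatives. Here and below, zero vectors are omitted when normalizing.

Fix $v$, write $e=v-u$, and define

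$$\Psi=e^\top(I-Z)e+\frac{\|Z\|_F^2}{2t}\ \ge0 .$$

Start at $(0,0)$, where $\Psi\le1$. Repeatedly make the first of the following moves that applies.

1. If a probe $a$ has $a^\top e>1/(4\sqrt t)$, add $(I-Z)^{-1}a/(8\sqrt t)$ to $u$. Since $\|(I-Z)^{-1}\|_{\rm op}\le2$, this changes $\Psi$ by at most $-\frac1{16t}+\frac1{32t}$.
2. If $Z$ has an eigenvalue $\lambda$ with $|\lambda|\ge1/4$, with eigenvector probe $a$, subtract $\lambda aa^\top$ from $Z$. Move 1 does not apply, so the change is $\lambda(a^\top e)^2-\frac{\lambda^2}{2t}\le\frac{|\lambda|}{16t}-\frac{|\lambda|}{8t}\le-\frac1{64t}$.
3. If some $M=\pm A_j/\|A_j\|_F$ has $\langle M,ee^\top-Z/t\rangle>1/t$, add $M/4$ to $Z$. Move 2 does not apply, so the result is a state. The change is at most $-\frac1{4t}+\frac1{32t}$.

The process stops within $64t$ moves. At the end $\Psi\le1$, so $\|e\|^2\le2$ and $\|Z\|_F^2\le2t$. No move applies, so $|a^\top e|\le1/(4\sqrt t)$ for all probes. By Cauchy-Schwarz,

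$$|A(e)|\le\sum_j|e_j|\,\big|\langle A_j,ee^\top-Z/t\rangle\big|+\frac{|a_Z^\top e|}t\le\frac{\sqrt2\,\|A\|_F}t+\frac{\|A\|_F\sqrt{2t}}{4t\sqrt t}\le\frac{2\|A\|_F}t .$$

Each state has $O(J+d)$ possible successors, and these can be computed without knowing $v$. List every $u$ reachable in at most $64t$ moves. ∎

## B Proof of Theorem 1

**Upper bound.** Let $m=n$ and $t=\lceil n^{1/k}\rceil$. Apply Lemma 1 with $A=0$ and with $\mathcal A(u)$ equal to the pooled sample. Writing $P_n,Q_n$ for the empirical expectations, define

$$S=\max_{u,b,j}\big\|(P_n-Q_n)\big[(u^\top z-b)_+^{k-j}z^{\otimes j}\big]\big\|_F .$$

The maximum is over listed $u$ with $\|u\|\le3$, over $b\in\{0,1/n,\dots,1\}$, and over $0\le j<k$. Computing $S$ takes time $(nd)^{O(t)}$.

Round the optimal offset in (1) to this grid, and expand the optimal neuron around its list point to order $k-1$. The remainder is $O(t^{-k/2})$ at every sample point. Hence $T\lesssim S+n^{-1/2}$.

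Now let $\mathcal H$ be the class of all functions $(u^\top z-b)_+^{k-j}\langle M,z^{\otimes j}\rangle$ with $\|u\|\le3$, $b\in[0,1]$, $j<k$ and $\|M\|_F\le1$. We use three standard facts (Bartlett and Mendelson, 2002):

- Bounded linear functionals of bounded Hilbert space features have Rademacher complexity $O(n^{-1/2})$.
- This order is preserved by sums and by composition with a fixed Lipschitz function.
- The expected uniform deviation of empirical means is at most a constant times the Rademacher complexity.

Since $4fg=(f+g)^2-(f-g)^2$, the order is also preserved by products of bounded classes. Thus $\mathbb E\sup_{\mathcal H}|P_nf-Pf|\lesssim n^{-1/2}$, and likewise for $Q$. It follows that

$$\mathbb E|T-\rho(P,Q)|\lesssim n^{-1/2},\qquad\text{and}\qquad\mathbb ES\lesssim n^{-1/2}\ \text{ if }P=Q. \tag{5}$$

Reject when $S>Cn^{-1/2}$, for a large constant $C$. By Markov's inequality both errors are at most $1/4$ when $n$ is a large enough multiple of $\epsilon^{-2}$. Then $t\lesssim\epsilon^{-2/k}$.

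**Lower bound.** Map an $s$-XOR equation $(I,\ell)$ to the unit vector $s^{-1/2}\sum_{i\in I}\chi_i\mathbf e_i$, where $\chi$ is uniform subject to $\prod_i\chi_i=\ell$. Let $P$ be its law given $\zeta$. Let $Q$ be its law when $\ell$ is a fair sign, which we can sample ourselves. In the null case $P=Q$.

In the planted case take $w=\zeta/\sqrt p$ and $b=(s-1)/\sqrt{sp}$. This neuron equals $(sp)^{-k/2}$ if $\chi$ agrees with $\zeta$ on $I$, and vanishes otherwise. Agreement has probability $(1+\eta)2^{-s}$ under $P$ and $2^{-s}$ under $Q$. With $\eta=1/2$ we get

$$\rho(P,Q)\ge\epsilon:=2^{-s-1}(sp)^{-k/2}.$$

Suppose a test has exponent $a<2/k$. For large $p$ it draws at most $p^\alpha$ samples, where $\alpha>1$ does not depend on $s$. It runs in time $\exp(p^{ak/2+o(1)})$. With $\theta=\alpha-1$ and $s$ large enough, this contradicts Hypothesis 1. ∎

## C Auxiliary lemmas

Here $k\ge3$, $t$ is a large integer, and $L=\lceil2\log(Nt)\rceil$. To *guess* a quantity means to try every value in a list or grid. Branches on which a step is undefined are discarded. Each remaining branch produces a neuron, and we return the best one. It therefore suffices to analyze correct guesses.

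Let $(z,\sigma)$ be a random signed sample point. With probability $1/2$ it is a uniform $x_i$ with $\sigma=2$, and otherwise it is a uniform $y_i$ with $\sigma=-2$. Write $\mathbb E_z$ for its expectation, and put

$$|u|_4^4=\mathbb E_z(z^\top u)^4,\qquad|u|_\infty=\max_z|z^\top u|.$$

Guess the order of the two samples, and guess the optimal offset $b$ to within $t^{-10}$. Put $\phi(\tau)=(\tau-b)_+^k$ and $F(w)=\mathcal D(w,b)=\mathbb E_z\,\sigma\phi(z^\top w)$. Then $F(w^*)\ge T-O(t^{-10})$ for some unit vector $w^*$.

Let $g,H,A$ be the linear, quadratic and cubic Taylor terms of $F$ at a point $\mu$. In particular $A(u)=\frac16\mathbb E_z\,\sigma\phi'''(z^\top\mu)(z^\top u)^3$. For $k\ge4$ and $\|\mu\|,\|u\|\le2$,

$$F(\mu+u)=F(\mu)+g(u)+H(u)+A(u)+O(|u|_4^4). \tag{6}$$

For $k=3$, set $\phi'''(b)=0$; the last two terms of (6) are then replaced by $O(|u|_4^3)$.

Let $V_0$ be the orthogonal complement of the top $\min(t,d)$ eigenvectors of $\mathbb E_zzz^\top$. This matrix has trace at most one, so

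$$\mathbb E_z(z^\top u)^2\le\|u\|^2/t\qquad(u\in V_0). \tag{7}$$

A *frame* $(V,\mu)$ consists of a subspace $V\subseteq V_0$ of codimension at most $2t$ in $\mathbb R^d$ and a point $\mu\in V^\perp$. We regard $g,H,A$ as forms on $V$. Write $\Pi_V$ for orthogonal projection and $v=\Pi_Vw^*$.

A frame is *correct* if, in some orthonormal basis of $V^\perp$, each coordinate of $\mu$ is within $t^{-10}$ of that of $w^*$. Then $\|w^*-\mu-v\|\le t^{-9}$. We obtain a correct frame with $V=V_0$ from $t^{O(t)}$ guesses.

A correct frame is *flat* if $|v|_\infty\le3t^{-1/2}$ and $|g(v)|\le C_0t^{-2}$. Here $C_0$ depends only on $k$ and is supplied by the next proof. For a positive definite quadratic form $B$ on $V$, let $\|A\|_B$ be the Frobenius norm of $A$ in a $B$-orthonormal basis.

**Lemma 2.** *Let $(V,\mu)$ be correct. Suppose we know a quadratic form $B$ on $V$ and a number $K\ge1$ with $B(u)\ge\|u\|^2$ and $B(v)\le K$. With $(Ndt)^{O(Kt)}$ guesses we obtain a flat frame $(V',\mu')$, with $\dim V'\ge\dim V-2$, such that*

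$$|A(v')|\le2\sqrt K\,\|A\|_B/t+O(t^{-2}).$$

*If $k\ge4$ and $(V,\mu)$ is flat, the same bound holds for $|A'(v')|$, where $A'$ is the cubic term at $\mu'$.*

We apply this lemma only $O(\log\log t)$ times, so the limit on codimension is never reached.

*Proof.* For $u\in V$, let $W$ be the span of $u$ and $\Pi_V\nabla F(\mu+u)$, with orthonormal basis $(a_i)$. Let $\Gamma=\Pi_V\nabla^2F(\mu+u)\Pi_V$. Consider the vectors $\Pi_Vz$ for all sample points $z$, the vectors $a_i$, and the unit vectors along $\Gamma a_i$. For each such vector $a$, the functional $e\mapsto a^\top e/\sqrt K$ has norm at most one on $(V,B/K)$.

Apply Lemma 1 in that space, with these functionals and parameter $Kt$. We obtain $u$ such that $e=v-u$ satisfies $|a^\top e|\le t^{-1/2}$ for all these $a$, and $|A(e)|\le2\sqrt K\|A\|_B/t$.

Put $V'=V\cap W^\perp$. Obtain $\mu'$ by adding to $\mu$ a guess of $\Pi_Wv$, accurate to $t^{-10}$ in each coordinate. Since $u\in W$, we have $v'=e-\Pi_We$, where $\|\Pi_We\|\le\sqrt{2/t}$. Hence $|v'|_\infty\le3t^{-1/2}$. Also $h=\mu'-\mu-u$ lies in $W$ and has $\|h\|\le2t^{-1/2}$.

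Since $|\mu+u|_\infty\le2$, (7) gives $\|\Gamma\|_{\rm op}\lesssim1/t$. Moreover,

$$\nabla F(\mu')^\top v'=\nabla F(\mu+u)^\top v'+h^\top\Gamma(e-\Pi_We)+O\big(|v'|_\infty\,\mathbb E_z(z^\top h)^2\big).$$

The first term is zero by the choice of $W$. The second is $O(t^{-2})$, because $|a_i^\top\Gamma e|$ and $\|\Gamma\Pi_We\|$ are $O(t^{-3/2})$. The third is $O(t^{-5/2})$. So the new frame is flat, with a constant independent of $K$.

By (7), $|A(v')-A(e)|\lesssim t^{-1}\mathbb E_z|z^\top\Pi_We|\lesssim t^{-2}$, which proves the stated bound.

If the old frame is flat, then $|\mu'-\mu|_\infty\le|v-v'|_\infty+2t^{-10}\lesssim t^{-1/2}$. For $k\ge4$, $\phi'''$ is Lipschitz on bounded sets, so $|A'(v')-A(v')|\lesssim t^{-2}$. ∎

Let $X\succeq0$ on $V$ satisfy $z^\top Xz\le10/t$ for all sample points. Using its eigenpairs $(\lambda_i,a_i)$, define $\xi_X=\sum_i\pm\sqrt{\lambda_i}\,a_i$ with four-wise independent fair signs. Its first and third moments vanish, and

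$$\|\xi_X\|^2=\operatorname{tr}X,\qquad\mathbb E\,\xi_X\xi_X^\top=X,\qquad\mathbb E|\xi_X|_4^4\le300\,t^{-2}. \tag{8}$$

**Lemma 3.** *From a flat frame we can find, in polynomial time, a neuron with absolute discrepancy at least $T-|A(v)|-O(t^{-2})$ if $k\ge4$, and at least $T-O(t^{-3/2})$ if $k=3$.*

*Proof.* To accuracy $t^{-2}$, maximize $\langle H,X\rangle$ over $X\succeq0$ on $V$, subject to $\operatorname{tr}X\le1-\|\mu\|^2+t^{-7}$ and $z^\top Xz\le10/t$ for all $z$. The matrix $vv^\top$ is feasible. For $k\ge4$, (6), (8) and flatness give

$$\mathbb EF(\mu+\xi_X)\ge F(\mu)+H(v)-O(t^{-2})\ge T-|A(v)|-O(t^{-2}).$$

For $k=3$ both Taylor remainders are $O(t^{-3/2})$.

Four-wise independent signs have a sample space of polynomial size, so we can select the best $w=\mu+\xi_X$. It satisfies $\|w\|^2\le1+t^{-7}$. If $F(w)>0$, passing to $(w,b)/\|w\|$ loses at most $O(t^{-7})$. Otherwise any neuron satisfies the claim. ∎

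The last lemma produces the skewed perturbations that we use to bound Frobenius norms.

**Lemma 4.** *Let $B(u)\ge\|u\|^2$ on $V\subseteq V_0$, and let $A_c(u)=\mathbb E_z\,c\,(z^\top u)^3$, where $c=c(z,\sigma)\in[-1,1]$. For each integer $1\le q\le4t$ there is a random $\xi\in V$ with*

$$\mathbb EA_c(\xi)=\frac{\|A_c\|_B^2}{\sqrt q},\qquad\mathbb EB(\xi)^2\lesssim1,\qquad\mathbb E|\xi|_4^4\lesssim\frac1{qt},\qquad\mathbb E|\xi|_\infty^3\lesssim\frac{L^3}{q^{3/2}}.$$

*Also $\|A_c\|_B^2\le1/t$.*

*Proof.* Let $\tilde z\in V$ represent $u\mapsto z^\top u$ in the inner product of $B$. Then $B(\tilde z)\le1$. For an independent copy $z'$, (7) gives $\mathbb E_{z'}\langle\tilde z,\tilde z'\rangle_B^2\le1/t$. Hence

$$\|A_c\|_B^2=\mathbb E\,cc'\langle\tilde z,\tilde z'\rangle_B^3=\mathbb E_z\,cA_c(\tilde z)\le1/t.$$

Let $\chi$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\mathbb E\chi=0$ and $\mathbb E\chi^3=2$. Using independent copies, put

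$$\xi=q^{-1/2}\sum_{i=1}^q(c_i/2)^{1/3}\chi_i\tilde z_i .$$

The summands are centered, so only the diagonal terms contribute to $\mathbb EA_c(\xi)$. This gives the identity. Each summand has $B$-norm at most $2/\sqrt q$, which gives $\mathbb EB(\xi)^2\lesssim1$.

For a fixed sample point $z$, the summands of $z^\top\xi$ are bounded by $2/\sqrt q$ and have total variance at most $2/t\le8/q$. So the fourth moment of $z^\top\xi$ is $O(1/(qt))$. Bernstein's inequality and a union bound over the $N$ points give the last estimate. ∎

## D Proof of Theorem 2

### D.1 Upper bound

**Lemma 5.** *For $k\ge4$, the cubic term of a correct frame satisfies $\|A\|_F\lesssim L^6(T+t^{-2})^{1/2}$.*

*Proof.* Let $U$ be the average of $L$ independent uniform variables on $[0,1]$. For $0<h\le1$, put $\phi_h(\tau)=\mathbb E\phi(\tau-hU)$ and $F_h(w)=\mathbb E_z\,\sigma\phi_h(z^\top w)$. Let $A_h$ be the cubic term of $F_h$ at $\mu$. Since $F_h(w)=\mathbb E\,\mathcal D(w,b+hU)$, (2) gives $|F_h(w)|\le T\|w\|^k$.

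Each of the $L$ averagings turns one derivative into a difference quotient with step $h/L$. Hence $|\phi_h^{(L+3)}|\lesssim(2L/h)^L$ on $[-3,3]$.

Suppose $\|\xi\|\le1$ and $|\xi|_\infty\le h/20$. On $[-1,1]$, the function $\tau\mapsto F_h(\mu+\tau\xi)$ then differs from its Taylor polynomial of degree $L+2$ by

$$O\big((L/10)^L/L!\big)=O(e^{-L})=O(t^{-2}).$$

That polynomial is therefore $O(T+t^{-2})$ on $[-1,1]$. Markov's polynomial inequality states that $\|\pi'\|_\infty\le(\deg\pi)^2\|\pi\|_\infty$ on $[-1,1]$. Applying it three times, and then using homogeneity, we obtain for all $\xi\in V$

$$|A_h(\xi)|\lesssim L^6(T+t^{-2})\big(\|\xi\|+|\xi|_\infty/h\big)^3. \tag{9}$$

Let $h$ range over $1,\frac12,\frac14,\dots,h_0$, where $t^{-1/2}/2<h_0\le t^{-1/2}$. Put $\bar A_1=A_1$, and $\bar A_h=A_h-A_{2h}$ for $h<1$. Each $\bar A_h$ also satisfies (9). Since $\phi'''$ is bounded and Lipschitz on bounded sets, $\bar A_h=ChA_c$ for a constant $C$ and some $|c|\le1$. Lemma 4, with the Euclidean norm and $q=h^{-2}$, gives

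$$\|\bar A_h\|_F^2=C\,\mathbb E\bar A_h(\xi)\lesssim L^9(T+t^{-2}).$$

Likewise $A-A_{h_0}=Ch_0A_c$ for some $|c|\le1$. Its Frobenius norm is $O(1/t)$ by the last claim of Lemma 4. Summing over the $O(L)$ scales completes the proof. ∎

Apply Lemma 2 twice with $B(u)=\|u\|^2$ and $K=1$. The first application makes the frame flat, and the second controls its cubic term. By Lemmas 3 and 5, the resulting neuron falls short of $T$ by at most

$$O\big(L^6(T+t^{-2})^{1/2}/t\big)\le\gamma T+O\big(L^{12}/(\gamma t^2)\big).$$

Take $t$ to be a large multiple of $(\gamma\epsilon)^{-1/2}\log^7(N/\gamma\epsilon)$. ∎

### D.2 Lower bound

In this subsection and in Appendix E.2, we take a 3-XOR instance with $5R$ equations. Divide its variables into three blocks of size $p$, discarding at most two. An equation meets all three blocks with probability $2/9+o(1)$. So with high probability we can keep $R$ such equations, and they are independent and uniform. Write $R=\Lambda p$ and define $Y$ from these equations.

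In the planted case, if $\eta^2R\to\infty$, Chebyshev's inequality gives $Y(\zeta)\ge\eta/2$ with high probability. In the null case we have the following bound, in which $\|\cdot\|_4$ is the usual $\ell_4$ norm.

**Lemma 6.** *Let $\Lambda\ge\sqrt p$. In the null case, with high probability, all $u\in\mathbb R^{3p}$ satisfy*

$$R\,|Y(u)|\lesssim(\log p)^4\,\|u\|\Big(\sqrt{\Lambda/p}\,\|u\|^2+\min\big\{\|u\|^2,\ \Lambda^{1/4}\|u\|_4^2\big\}\Big).$$

*Proof.* First suppose $u$ has entries in $\{0,\pm1\}$. Let its supports in the three blocks have sizes $1\le m_1\le m_2\le m_3$, in some order. Let $\nu$ count the equations that meet both of the two smaller supports.

The variable $\nu$ is binomial with mean $\Lambda m_1m_2/p$, and there are $p^{O(m_2)}$ pairs of supports of these sizes. Chernoff's bound and a union bound show that, with high probability, $\nu\lesssim\Lambda m_1m_2/p+m_2\log p$ for all pairs. With high probability every variable also occurs in at most $2\Lambda$ equations, so $\nu\le2\Lambda m_1$.

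Condition on the sets $I_j$. Then $RY(u)$ is a sum of at most $\nu$ independent signs, and there are $p^{O(m_3)}$ choices of $u$. By Hoeffding's inequality and a union bound, with high probability all such $u$ satisfy

$$R|Y(u)|\lesssim\sqrt{\nu m_3\log p}\lesssim(\log p)\sqrt{m_3}\Big(\sqrt{\Lambda m_1m_2/p}+\min\big\{\sqrt{m_1m_2},\ (\Lambda m_1m_2)^{1/4}\big\}\Big).$$

Here we used $\min(m_2,\Lambda m_1)\le\min(m_1m_2,\sqrt{\Lambda m_1m_2})$.

For general $u$, sort the absolute values in one block as $u^*_1\ge\dots\ge u^*_p$, and put $u^*_{p+1}=0$. That block is a combination of vectors with entries in $\{0,\pm1\}$ and support sizes $j=1,\dots,p$, with coefficients $\beta_j=u^*_j-u^*_{j+1}\geq0$. For $q\in\{2,4\}$ we have $u^*_j\le\|u\|_qj^{-1/q}$, so

$$\sum_j\beta_jj^{1/q}\le\sum_ju^*_jj^{1/q-1}\lesssim\|u\|_q\log p .$$

Since $Y$ is linear in each block, expanding proves the claim for each of the two terms in the minimum. ∎

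Take $\Lambda=p$ and $\eta=\frac12p^{(\theta-1)/2}$, and form the samples of Proposition 1. With high probability,

$$T\lesssim p^{-2}\log^4p\quad\text{(null)},\qquad T\gtrsim\eta p^{-3/2}\gtrsim p^{-2+\theta/2}\quad\text{(planted)}.$$

A relative approximation with $\epsilon=p^{-2}$ distinguishes these cases. If its exponent is $a<1/2$, it runs in time $\exp(p^{2a+o(1)})$. This contradicts Hypothesis 1 once $\theta$ is small enough that $2a<1-2\theta$. ∎

## E Proof of Theorem 3

For $k=3$, apply Lemma 2 once with the Euclidean norm, and then Lemma 3, with $t\asymp\epsilon^{-2/3}$.

Conversely, by (5), a relative approximation applied to $O(\epsilon^{-2})$ samples distinguishes $P=Q$ from $\rho(P,Q)\ge5\kappa\epsilon$ with errors below $1/3$. The reduction in Appendix B then rules out exponents below $2/3$. From now on $k\ge4$.

### E.1 Upper bound

**Lemma 7.** *Suppose a frame is flat and we know a number $\Delta\ge t^{-2}$ with $\Delta/2\le|A(v)|\le\Delta$. With polynomially many guesses we can compute a quadratic form $B$ on $V$ such that*

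$$B(u)\ge\|u\|^2,\qquad B(v)\lesssim1,\qquad\|A\|_B^2\lesssim\sqrt{\Delta/t}.$$

*Proof.* Put $r=\|v\|\in(0,1]$. By flatness and (7), $\Delta\lesssim r^2t^{-3/2}$. Define

$$G(u)=\lambda_0\|u\|^2-H(u),\qquad\lambda_0=H(v)/r^2,$$

so that $G(v)=0$ and $|\lambda_0|\lesssim1/t$.

*Step 1: global optimality.* Let $u\in V$ with $\|u\|=r$. Then $\|\mu\pm u\|=\|\mu+v\|$, so (2) gives $F(\mu\pm u)\le F(\mu+v)+O(t^{-9})$. Expanding both sides by (6), and using both signs, we get

$$|g(u)+A(u)|\le G(u)+O(\Delta+|u|_4^4). \tag{10}$$

*Step 2: making $G$ nearly positive.* Let $X\succeq0$ on $V$ have trace $r^2$, and put $y=\max_zz^\top Xz$. With $\vartheta=1/(1+ty)$, the matrix $X'=\vartheta X+(1-\vartheta)vv^\top$ has trace $r^2$ and satisfies $z^\top X'z\le10/t$. Apply (10) to $\xi_{X'}$ and take expectations. By (8), $\vartheta\langle G,X\rangle\ge-C_1\Delta$ for a constant $C_1$. Equivalently,

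$$\langle G,X\rangle+C_1\Delta t\,y\ge-C_1\Delta .$$

The second term is the maximum of $\mathbb E_z\,\psi(z)z^\top Xz$ over weights $\psi\ge0$ with $\mathbb E_z\psi\le C_1\Delta t$. Both $X$ and $\psi$ range over compact convex sets. The minimax theorem therefore gives one such $\psi$ with

$$G(u)+\mathbb E_z\,\psi(z)(z^\top u)^2\ge-C_1\Delta\|u\|^2/r^2\qquad(u\in V).$$

*Step 3: defining $B$.* On a grid of mesh $t^{-2}\le\Delta/r^2$, guess $\lambda$ with

$$(C_1+2)\Delta/r^2\le\lambda-\lambda_0\le(C_1+3)\Delta/r^2.$$

Over the same set of weights, maximize to accuracy $t^{-2}$ the least eigenvalue of

$$G_1(u)=\lambda\|u\|^2-H(u)+\mathbb E_z\,\psi(z)(z^\top u)^2 .$$

This is a semidefinite program. By Step 2, the result satisfies $G_1(u)\ge\Delta\|u\|^2/r^2$. Also $G_1\ge G$, and flatness gives $G_1(v)\lesssim\Delta$. Put

$$B(u)=G_1(u)/\Delta+g(u)^2/\Delta^2.$$

The first two claims follow. In addition, $B(\xi)\le1$ implies $\|\xi\|\le r$, $G(\xi)\le\Delta$ and $|g(\xi)|\le\Delta$.

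*Step 4: bounding the cubic term.* Let $B(\xi)\le1$. For $\tau\in\{\pm\frac16,\pm\frac12\}$, put $u_\tau=v+\tau\xi$ and $\beta_\tau=\|u_\tau\|/r\in[\frac12,\frac32]$. Apply (10) to $u_\tau/\beta_\tau$ and multiply by $\beta_\tau^2$. Since $|g(u_\tau)|\lesssim\Delta$ and $|v|_4^4\lesssim\Delta$, this gives

$$\tfrac23|A(u_\tau)|\le G(u_\tau)+O(\Delta+|\xi|_4^4).$$

Sum over the four values of $\tau$. The cross terms in $G$ cancel, so $\sum_\tau G(u_\tau)=\frac59G(\xi)\le\Delta$. The third difference of a cubic satisfies

$$A(u_{1/2})-3A(u_{1/6})+3A(u_{-1/6})-A(u_{-1/2})=\tfrac29A(\xi).$$

Hence $|A(\xi)|\lesssim\Delta+|\xi|_4^4$. By rescaling, every $\xi\in V$ satisfies

$$|A(\xi)|\lesssim\Delta\big(1+B(\xi)^{3/2}\big)+|\xi|_4^4 .$$

The form $A$ is a constant multiple of some $A_c$. Insert the random vector of Lemma 4, with $q=\lceil1/(\Delta t)\rceil\le t$, and take expectations:

$$\|A\|_B^2\lesssim\sqrt q\,\Big(\Delta+\frac1{qt}\Big)\lesssim\sqrt{\Delta/t}.\qquad∎$$

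Start from a flat frame given by Lemma 2, and put $x=t^{5/3}|A(v)|$. Initially $x\lesssim t^{1/6}$. While $x\ge1$, guess $\Delta$ among the powers of two, and apply Lemma 7 followed by Lemma 2. The new frame is flat, and

$$|A'(v')|\lesssim\Delta^{1/4}t^{-5/4},\qquad\text{so that}\qquad x'\lesssim x^{1/4}.$$

The constants are the same in every round, because the constants defining flatness do not depend on $K$. After $O(\log\log t)$ rounds, whose number we guess, $x=O(1)$. Lemma 3 then gives error $O(t^{-5/3})$ in total time $(Ndt)^{O(t\log\log t)}$. Take $t\asymp\epsilon^{-3/5}$. ∎

### E.2 Lower bound

We keep the notation $w=(w_0,u)$ and $\omega=w_0-2b$ of Proposition 1, with $\|w\|=1$ and $b\in[0,1]$.

**The penalty.** For a small constant $h>0$, build a second pair of samples. For each $i\le3p$:

- the first sample gets five copies of each of $(\mathbf e_0\pm h\mathbf e_i)/2$;
- the second sample gets one copy of each of $(\mathbf e_0\pm2h\mathbf e_i)/2$, and eight copies of $\mathbf e_0/2$.

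Their discrepancy is $\mathcal D_2=(c_1/p)\sum_i\Phi(\omega,u_i)$, where $c_1=2^{-k}k(k-1)h^2/30$ and

$$\Phi(\omega,x)=\frac{\sum_\pm\big[5(\omega\pm hx)_+^k-(\omega\pm2hx)_+^k\big]-8\omega_+^k}{k(k-1)h^2}.$$

Taylor's theorem gives, for $|x|\le1$,

$$\Phi(\omega,x)=\omega_+^{k-2}x^2+O(h^2x^4). \tag{11}$$

If $\omega\ge2h$, no truncation occurs and $\Phi$ is an even polynomial in $x$. For even $4\le j\le k$, the coefficient of $x^j$ has the sign of $5-2^j$, which is negative. So in this range $\Phi(\omega,x)\le\omega^{k-2}x^2-c_2x^4$, for some $c_2=c_2(k,h)>0$.

Let $M=\max_{0\le\tau\le1}\tau^{k-2}(1-\tau^2)$, which is attained at $\tau^2=1-2/k$. Since $\omega\le w_0$, we always have $\omega_+^{k-2}\|u\|^2\le M$.

Fix $h$ so small that $(2h)^{k-2}\le M/4$ and the remainder in (11) is at most $Mx^4/4$ in absolute value. Decrease $c_2$ so that $c_2\le M/2$. Treating $\omega\ge2h$ and $\omega<2h$ separately, we obtain

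$$-M/4\le\sum_i\Phi(\omega,u_i)\le M-c_2\|u\|_4^4 . \tag{12}$$

**The instance.** Take $R=\lceil p^{3/2}\rceil$ and $\eta=\frac12p^{\theta/2-1/4}$. Merge $30p$ copies of the samples of Proposition 1 with $4R$ copies of the samples above. The two parts have equal size, so $2\mathcal D=\mathcal D_1+\mathcal D_2$.

**Null case.** By (3) and Lemma 6, with high probability,

$$|\mathcal D_1(w,b)|\lesssim(\log p)^4\big(p^{-7/4}+p^{-11/8}\|u\|_4^2\big)$$

for all $(w,b)$. Combine this with the upper bound in (12), and maximize the resulting quadratic in $\|u\|_4^2$. We get

$$2\mathcal D\le c_1M/p+O(p^{-7/4}\log^8p).$$

The lower bound in (12) gives $-2\mathcal D\le c_1M/(4p)+o(1/p)$. Hence, for large $p$,

$$2T\le c_1M/p+O(p^{-7/4}\log^8p).$$

**Planted case.** Take $b=0$, $w_0=\sqrt{1-2/k}$ and $u=\zeta\sqrt{2/(3kp)}$. By (11), $\mathcal D_2=c_1M/p+O(p^{-2})$. By (4) and $Y(\zeta)\ge\eta/2$, we have $\mathcal D_1\gtrsim\eta p^{-3/2}$. So with high probability

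$$2T\ge c_1M/p+\Omega(p^{-7/4+\theta/2}).$$

An additive approximation with $\epsilon=p^{-7/4}$ distinguishes the two cases. If its exponent is $a<4/7$, it runs in time $\exp(p^{7a/4+o(1)})$. This contradicts Hypothesis 1 once $\theta$ is small enough that $7a/4<1-2\theta$. ∎
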